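# HIERARCHICAL GENERALIZED NASH EQUILIBRIUM PROBLEMS WITH INEXACT LOWER-LEVEL PLAYERS: THRESHOLDS FOR EXISTENCE AND TRACTABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchical games in which upper-level players select among the outcomes of an $N$-player lower-level game whose players are only approximately rational. Both games are monotone and have private nonsmooth convex terms. The smooth part of the lower level has a Lipschitz pseudo-gradient, and the data are normalized. We seek a profile with total lower-level regret at most $\varepsilon$ that is a $\delta$-equilibrium of the upper level against every profile with total regret at most $\omega$. For $N\ge2$, small $\omega$ and $\delta\le\omega^{1/4}$, the smallest $\varepsilon$ that can be guaranteed is, up to absolute constants,
$$N\sqrt{\omega}\,\log\Big(1+\frac1{N\omega^{1/4}}\Big).$$
Above this threshold, a solution exists and is computed with a polynomial, dimension-free number of oracle calls and projections. Below it, there may be no solution. Even with a single linear upper-level objective, finding one is then NP-hard and requires exponentially many oracle calls. For $\delta>\omega^{1/4}$ and below an absolute constant, we locate the threshold up to constants if $\delta\ge1/N$, and up to a logarithm otherwise. If the pseudo-gradient is affine, the threshold for existence and NP-hardness is $\sqrt\omega$ for every $N\ge2$.

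**Key words.** Generalized Nash Equilibrium Problems, Hierarchical Programming, Approximate Equilibria, Nikaido–Isoda Function, Computational Complexity

**MSC codes.** 90C33, 90C60, 65K15, 91A10, 91A65

## 1. Introduction

We consider the hierarchical Generalized Nash Equilibrium Problem (GNEP) of Lampariello, Sagratella and Sasso [15]. In this model, $M$ upper-level players share as their feasible region the equilibrium set $E$ of a monotone Nash Equilibrium Problem (NEP) among $N$ lower-level players. The set $E$ is convex, and a Tikhonov method solves the Minty conditions of both levels to accuracy $\delta$ in $\mathcal O(\delta^{-4})$ iterations [15]. Related methods and rates are given in [4, 6, 8, 14, 19].

These guarantees compare an inexact output with *exact* lower-level equilibria. This is a fragile benchmark, since an arbitrarily small change in the payoffs can collapse $E$ to a point. Moreover, two-sided guarantees rest on error bounds or growth conditions ([15, Remark 6.8], [4, 20]). Players who ignore tiny gains, or whose payoffs are estimated from data, may settle anywhere in the set $E_\omega$ of profiles with total regret at most $\omega$. The authors of [15, Appendix A.9] point out how little is known about the passage of inexactness between variational conditions and the players' own problems.

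We ask what becomes of the hierarchical GNEP when inexactness is measured in the players' payoffs and $E_\omega$ is the benchmark. The set $E_\omega$ need not be convex, so we allow the output to lie in a larger set $E_\varepsilon$. The question is how large $\varepsilon$ must be if the upper level is to be satisfied, up to $\delta$, against all of $E_\omega$. Under Assumptions **A**–**C** below, the answer is governed by
$$\varepsilon^*(\omega,\delta)\triangleq N\sqrt\omega\,\log\Big(1+\frac1{N\max\{\delta,\omega^{1/4}\}}\Big).\tag{1.1}$$

On the positive side, a solution exists and can be computed with polynomially many oracle calls once $\varepsilon\ge C\min\{\varepsilon^*(\omega,0),\sqrt\omega/\delta\}$ (Theorem 5.4). On the negative side, let $N\ge2$, let $\omega,\delta$ be small, and let $\omega\le\varepsilon\le c\,\varepsilon^*(\omega,\delta)$. Then solutions can fail to exist. With one upper-level player they do exist, but finding one is NP-hard and has exponential oracle complexity (Theorem 6.2). Here $C$ and $c$ are absolute constants.

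The two bounds match unless $\omega^{1/4}<\delta<1/N$, where they differ by at most a logarithm (Table 1). For $\delta\le\omega^{1/4}$, the threshold grows from $\sqrt\omega\log(1/\omega)$ with two players to $\omega^{1/4}$ with many. For affine pseudo-gradients, which cover the multi-portfolio model of [15], it is $\sqrt\omega$ for every $N\ge2$ (Theorems 5.4 and 6.3).

Plain Tikhonov regularization reaches the threshold when $\delta\ge\max\{1/N,\omega^{1/4}\}$. For small $\delta$ we apply it to a larger monotone problem, containing a ladder of copies of the strategy profile. The first copies deviate jointly and the remaining ones unilaterally, and a telescoping sum along the ladder bounds the regret. The Tikhonov parameter is increased until a computable quantity certifies the upper level.

Approximate lower-level solutions are classical in bilevel programming [16]. The closest earlier works we know are [2], which relaxes a lower-level variational inequality through its convex Minty constraints, and [3], which proves square-root relations between approximate variational inequalities and approximate equilibria. Proposition 3.1 is an estimate of the latter type. The hardness of selecting good exact or approximate equilibria is known for general bimatrix games [5, 11, 12]. In our setting the exact equilibria form a convex set, and the hardness comes from inexactness alone. Our rule for the Tikhonov parameter is in the spirit of the discrepancy principle [17], and the use of two players who copy each other is familiar from imitation games. To our knowledge, the thresholds and the ladder are new.

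Section 2 presents the model, and section 3 relates regrets to Generalized Variational Inequalities (GVIs). Section 4 analyzes lifted Tikhonov subproblems, which section 5 uses to compute approximate equilibria. Section 6 contains the lower bounds.

## 2. The hierarchical model with inexact lower-level players

**2.1. The lower-level NEP.** Player $\nu=1,\dots,N$ chooses $y^\nu\in Y_\nu\subseteq\mathbb R^{n_\nu}$ to minimize $\Theta^l_\nu(y)\triangleq\theta^l_\nu(y)+\varphi^l_\nu(y^\nu)$. We write $Y\triangleq Y_1\times\dots\times Y_N\subseteq\mathbb R^p$ and
$$A\triangleq[\nabla_{y^\nu}\theta^l_\nu]_{\nu=1}^N,\qquad \varphi(y)\triangleq\sum_\nu\varphi^l_\nu(y^\nu),\qquad F\triangleq A+\partial\varphi .$$

**Assumptions A**

- **A1** Each $Y_\nu$ is nonempty, convex and compact.
- **A2** Each $\theta^l_\nu:\mathbb R^p\to\mathbb R$ is $C^1$ and convex in $y^\nu$, and each $\varphi^l_\nu:\mathbb R^{n_\nu}\to\mathbb R$ is convex.
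- **A3** $A$ is monotone and Lipschitz continuous on $Y$.

The Lipschitz condition is our only structural addition to [15]. The equilibrium set $E$ is nonempty, convex and compact [15, Propositions 3.3 and 3.4]. Following [18], we set
$$\Psi^l(z,w)\triangleq\sum_\nu\big[\Theta^l_\nu(z)-\Theta^l_\nu(w^\nu,z^{-\nu})\big],\qquad V(z)\triangleq\max_{w\in Y}\Psi^l(z,w),\qquad E_\omega\triangleq\{z\in Y:V(z)\le\omega\}.$$
Thus $V(z)$ is the sum of the players' best unilateral gains, and $E_0=E$. The set $E_\omega$ contains every equilibrium of every game on $Y$ whose payoffs are uniformly within $\omega/(2N)$ of the given ones.

**2.2. The upper-level GNEP.** The same variables are partitioned, possibly in a different way, among players $\mu=1,\dots,M$, with payoffs $\Theta^u_\mu(x)\triangleq\theta^u_\mu(x)+\varphi^u_\mu(x^\mu)$. Let $G\triangleq[\partial_{x^\mu}\Theta^u_\mu]_{\mu=1}^M$.

**Assumptions B**

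- **B1** Each $\theta^u_\mu:\mathbb R^p\to\mathbb R$ is $C^1$ and convex in $x^\mu$, and each $\varphi^u_\mu$ is finite and convex.
- **B2** $[\nabla_{x^\mu}\theta^u_\mu]_{\mu=1}^M$ is monotone on $Y$.

Both $F$ and $G$ are then monotone and outer-semicontinuous on $Y$, with nonempty convex compact values. We set
$$\Psi^u(z,x)\triangleq\sum_\mu\big[\Theta^u_\mu(z)-\Theta^u_\mu(x^\mu,z^{-\mu})\big],\qquad U_\omega(z)\triangleq\max_{x\in E_\omega}\Psi^u(z,x).$$

**DEFINITION 2.1.** *A point $z\in Y$ is an $(\omega,\varepsilon,\delta)$-equilibrium if $V(z)\le\varepsilon$ and $U_\omega(z)\le\delta$.*

By the minimum principle, the $(0,0,0)$-equilibria are exactly the variational equilibria of [15]; see also [13]. The inequality $U_\omega(z)\le\delta$ implies that no upper-level player gains more than $\delta$ by a unilateral move into $E_\omega$.

Suppose $M=1$, and let $\operatorname{val}(t)\triangleq\min_{E_t}\Theta^u_1$. An $(\omega,\varepsilon,\delta)$-equilibrium then exists whenever $\varepsilon\ge\omega$. It satisfies the two-sided estimate
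$$\operatorname{val}(\varepsilon)\le\Theta^u_1(z)\le\operatorname{val}(\omega)+\delta,$$
with no error bound required.

**2.3. Normalization.** The following can be enforced by rescaling the variables and the payoffs of each level.

**Assumptions C**

- **C1** $\operatorname{diam}Y\le1$, and $A$ is $1$-Lipschitz on $Y$.
- **C2** $\|f\|\le1$ and $\|g\|\le1$ for all $y\in Y$, $f\in F(y)$ and $g\in G(y)$.

We call the lower level *affine* if $A(y)=Qy+a$ for a given matrix $Q$ with $\|Q\|\le1$. The terms $\varphi^l_\nu$ remain arbitrary.

Let $\Lambda\ge1$ be a common Lipschitz constant on $Y$ of the functions $\Psi^l(\cdot,w)$ and $\Psi^u(\cdot,w)$, $w\in Y$. It is finite because all payoffs are locally Lipschitz, and both $V$ and $U_\omega$ are $\Lambda$-Lipschitz. An oracle call at $y\in Y$ returns an element of $F(y)$, an element of $G(y)$, and $\varphi(y)$.

In sections 3–5, Assumptions **A**–**C** hold, $\omega\in(0,1/2]$, $\delta\in(0,1]$, and
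$$\gamma\triangleq\sqrt{2\omega}.$$

## 3. From regrets to Generalized Variational Inequalities

Define
$$\Phi(z,w)\triangleq A(z)^\top(z-w)+\varphi(z)-\varphi(w),\qquad\Gamma(z)\triangleq\max_{w\in Y}\Phi(z,w)\ge0 .$$
By convexity of each payoff in its own variables, for all $z,w\in Y$, $f\in F(z)$ and $g\in G(z)$,
$$\Psi^l(z,w)\le\Phi(z,w)\le f^\top(z-w),\qquad\Psi^u(z,w)\le g^\top(z-w).\tag{3.1}$$
In the other direction we lose a square root.

**PROPOSITION 3.1.** *Every $x\in E_\omega$ satisfies $\Gamma(x)\le\gamma$ and*
$$f^\top(w-x)\ge-\gamma,\qquad\forall w\in Y,\ \forall f\in F(w).\tag{3.2}$$

*Proof.* Let $w\in Y$ and $t\in[0,1]$. The descent lemma for each $\theta^l_\nu$, the convexity of $\varphi$ and **C1** give
$$\omega\ge\Psi^l\big(x,x+t(w-x)\big)\ge t\,\Phi(x,w)-t^2/2 .$$
Taking $t=\gamma$ yields $\Phi(x,w)\le\gamma$. For $f\in F(w)$, the subgradient inequality and the monotonicity of $A$ give
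$$f^\top(x-w)\le A(w)^\top(x-w)+\varphi(x)-\varphi(w)\le\Phi(x,w)\le\gamma.\qquad∎$$

## 4. On the solution of lifted Tikhonov subproblems

A *lifting* consists of the following data:

- a set $X=Y^J$, whose points $\xi$ have first block $z$;
- a monotone, outer-semicontinuous mapping $T$ on $X$, with nonempty convex values of norm at most $B$, where $B\ge1$;
- a $B$-Lipschitz function $q:X\to\mathbb R$.

For $\eta\ge0$, the associated Tikhonov mapping is $T_\eta(\xi)\triangleq T(\xi)+\eta\,(G(z),0,\dots,0)$. We call $\xi\in X$ an *$\eta$-point* if there are $t\in T(\xi)$ and $g\in G(z)$ such that
$$t^\top(\xi-\xi')+\eta\,g^\top(z-z')\le\gamma,\qquad\forall\xi'=(z',\dots)\in X.\tag{4.1}$$

**DEFINITION 4.1.** *A lifting has budget $b\ge\gamma$ if, for every $\eta\ge0$, every $\xi,t,g$ satisfying (4.1) also satisfy*
$$q(\xi)\ge0,\qquad q(\xi)+\eta\,g^\top(z-x)\le b,\quad\forall x\in E_\omega.\tag{4.2}$$

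The function $q$ will control the lower-level regret. By (4.2), as soon as $q$ exceeds $b$ the upper level is satisfied against all of $E_\omega$. We therefore increase $\eta$ until this happens.

Fix $\xi^\circ\in X$ and set
$$\sigma\triangleq\frac\gamma J,\qquad\rho\triangleq\frac{\min\{\gamma,\delta\}}{3(B+\Lambda)},\qquad\bar\eta\triangleq\frac{2b}\delta,\qquad I\triangleq\Big\lceil\frac{\bar\eta}{\sigma\rho}\Big\rceil .$$
Let $\xi_\eta$ be the solution of the GVI on $X$ with mapping $T_\eta+\sigma(\cdot-\xi^\circ)$. It exists because $X$ is convex and compact and the mapping is bounded and outer-semicontinuous with nonempty convex values [9, Theorem 3.1]. It is unique by strong monotonicity. Since $\sigma(\operatorname{diam}X)^2\le\gamma$, it is an $\eta$-point.

The proof of the next lemma is in Appendix A.1.

**LEMMA 4.2.** *For $\eta,\eta'\in[0,\bar\eta]$, we have $\|\xi_\eta-\xi_{\eta'}\|\le|\eta-\eta'|/\sigma$. A point of $X$ within distance $\rho$ of $\xi_\eta$ can be computed with $\mathcal O\big((B+\bar\eta)^2(\sigma\rho)^{-2}\log(2J/\rho)\big)$ evaluations of $T_\eta$ and projections on $X$.*

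> **Algorithm 4.1** (Lifted Tikhonov search)
>
> **for** $i=0,1,\dots,I$ **do**
>
> 1. Set $\eta\leftarrow i\bar\eta/I$ and compute $\tilde\xi\in X$ with $\|\tilde\xi-\xi_\eta\|\le\rho$.
> 2. If $q(\tilde\xi)>b+B\rho$ or $i=I$, return the first block $\tilde z$ of $\tilde\xi$.
>
> **end for**

**THEOREM 4.3.** *Apply Algorithm 4.1 to a lifting with budget $b$. Its output satisfies $U_\omega(\tilde z)\le\delta$. Moreover, $V(\tilde z)\le V(z)+\gamma$, where $z$ is the first block of an $\eta$-point $\xi$ with $\eta\le2b/\delta$ and $q(\xi)\le2b$. The number of evaluations and projections is polynomial in $J,B,\Lambda,b,1/\gamma,1/\delta$.*

*Proof.* At each iteration, $|q(\tilde\xi)-q(\xi_\eta)|\le B\rho$. For $\eta=0$, (4.2) and $E_\omega\ne\emptyset$ give $q(\xi_0)\le b$. Hence the algorithm stops at some $i\ge1$. Let $\eta>0$ be the corresponding parameter, and let $\xi=\xi_\eta$.

At the preceding parameter the test failed, so $q$ was at most $b+2B\rho$ at the exact solution. The two parameters differ by at most $\sigma\rho$. Lemma 4.2 then gives $q(\xi)\le b+3B\rho\le2b$.

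If $q(\tilde\xi)>b+B\rho$, then $q(\xi)>b$, and (4.2) gives $g^\top(z-x)<0$ for all $x\in E_\omega$. Otherwise $\eta=\bar\eta$, and (4.2) gives $g^\top(z-x)\le b/\bar\eta=\delta/2$. In both cases $U_\omega(z)\le\delta/2$ by (3.1).

Passing from $z$ to $\tilde z$ changes $V$ and $U_\omega$ by at most $\Lambda\rho\le\min\{\gamma,\delta\}/3$. The count follows from Lemma 4.2. ∎

## 5. On the computation of approximate equilibria

We apply Theorem 4.3 to three liftings.

**5.1. The plain Tikhonov mapping.** The following is the argument of [15, Proposition A.8], with an inexact benchmark.

**PROPOSITION 5.1.** *The lifting $J=1$, $T=F$, $q=0$ has budget $2\gamma$, and Algorithm 4.1 returns $\tilde z$ with $V(\tilde z)\le6\gamma/\delta$.*

*Proof.* Take $\xi'=x\in E_\omega$ in (4.1). By (3.2), $\eta g^\top(z-x)\le2\gamma$, which proves the budget. By (3.1) and (4.1), an $\eta$-point with $\eta\le4\gamma/\delta$ satisfies $V(z)\le\gamma+\eta\le5\gamma/\delta$. ∎

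**5.2. A ladder of joint and unilateral deviations.** Let $\lambda_k\triangleq2^{-k}$. Let $\kappa\ge0$ be the least integer with $\lambda_\kappa\le\sqrt\gamma$, and let $K\ge\kappa$ be the least integer with $\lambda_K\le N\gamma$. Set
$$W\triangleq N(K-\kappa)+K+1,\qquad c_k\triangleq\begin{cases}1+W\lambda_\kappa^2/\lambda_k^2,&k\le\kappa,\\ 1,&k>\kappa.\end{cases}$$
The points of $X=Y^{K+2}$ are written $\xi=(z,v_0,\dots,v_K)$. Define the linear maps
$$\pi_k\xi\triangleq v_k\quad(k\le\kappa),\qquad\pi_{k\nu}\xi\triangleq(v_k^\nu,z^{-\nu})\quad(k>\kappa,\ \nu=1,\dots,N).$$
They send $X$ into $Y$ because $Y$ is a product. The lifting is
$$q(\xi)\triangleq\sum_{k=0}^Kc_k\lambda_k\|z-v_k\|,\qquad T(\xi)\triangleq\sum_{k\le\kappa}c_k\,\pi_k^\top F(\pi_k\xi)+\sum_{k>\kappa}\sum_\nu\pi_{k\nu}^\top F(\pi_{k\nu}\xi)+\partial q(\xi).$$
Every summand of $T$ is monotone on $X$. The total weight of the terms involving $F$ is
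$$\sum_{k\le\kappa}c_k+N(K-\kappa)\le\kappa+1+\tfrac43W+N(K-\kappa)\le\tfrac73W,\tag{5.1}$$
and we may take $B=6W$.

Informally, the copy $v_k$ moves away from $z$ until the slope of the payoffs drops to $\lambda_k$. At steep slopes the move is short, so a joint deviation can stand in for all the unilateral ones. Each shallow slope needs $N$ separate test profiles, and each test profile uses up $\gamma$ of the budget.

**PROPOSITION 5.2.** *This lifting has budget $4W\gamma$, and Algorithm 4.1 returns $\tilde z$ with $V(\tilde z)\le C\,\varepsilon^*(\omega,0)$, for an absolute constant $C$.*

*Proof.* Let $\xi,t,g$ satisfy (4.1). Write
$$t=\sum_{k\le\kappa}c_k\pi_k^\top f_k+\sum_{k>\kappa}\sum_\nu\pi_{k\nu}^\top f_{k\nu}+d,$$
where $f_k\in F(\pi_k\xi)$, $f_{k\nu}\in F(\pi_{k\nu}\xi)$ and $d\in\partial q(\xi)$.

*Step 1: the budget.* Take $\xi'=(x,\dots,x)$ with $x\in E_\omega$. All the maps $\pi_k$ and $\pi_{k\nu}$ send $\xi'$ to $x$. By (3.2) and (5.1), the terms involving $F$ contribute at least $-\frac73W\gamma$ to $t^\top(\xi-\xi')$. Also, $d^\top(\xi-\xi')\ge q(\xi)-q(\xi')=q(\xi)$. Hence
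$$q(\xi)+\eta\,g^\top(z-x)\le\big(\tfrac73W+1\big)\gamma\le4W\gamma .$$

*Step 2: a single rung.* From now on assume $q(\xi)\le8W\gamma$, and let $r_k\triangleq\|z-v_k\|$. Since $\lambda_\kappa^2>\gamma/4$, the choice of $c_k$ gives
$$r_k\le\frac{8W\gamma}{c_k\lambda_k}\le\frac{8\gamma\lambda_k}{\lambda_\kappa^2}\le32\lambda_k\qquad(k\le\kappa).\tag{5.2}$$
For $k>\kappa$, let $f_k$ be the vector whose $\nu$-th block is the $\nu$-th block of $f_{k\nu}$. Apply (4.1) to the point $\xi'$ obtained from $\xi$ by replacing only $v_k$ with $w\in Y$. The $v_k$-block of $d$ has norm at most $c_k\lambda_k$, and $c_k\ge1$. Therefore
$$f_k^\top(v_k-w)\le\lambda_k\|v_k-w\|+\gamma,\qquad\forall w\in Y,\quad k=0,\dots,K.\tag{5.3}$$

Consider the convex functions
$$h(w)\triangleq\sum_\nu\Theta^l_\nu(w^\nu,z^{-\nu}),\qquad\ell(w)\triangleq A(z)^\top w+\varphi(w).$$
For $k>\kappa$ we have $f_k\in\partial h(v_k)$, so
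$$h(v_k)-h(w)\le\lambda_k\|v_k-w\|+\gamma.\tag{5.4}$$
For $k\le\kappa$ we have $f_k+A(z)-A(v_k)\in\partial\ell(v_k)$, and $\|A(z)-A(v_k)\|\le r_k$. By (5.2) and (5.3),
$$\ell(v_k)-\ell(w)\le33\lambda_k\|v_k-w\|+\gamma.\tag{5.5}$$

*Step 3: telescoping.* Let $v_{K+1}\in Y$ be arbitrary. By (3.1), $h(z)-h(v_{\kappa+1})\le\ell(z)-\ell(v_{\kappa+1})$. By (3.1) and **C2**, $\ell(z)-\ell(v_0)\le r_0\le q(\xi)$. Summing (5.5) for $k\le\kappa$ and (5.4) for $k>\kappa$, each with $w=v_{k+1}$, we obtain
$$\Psi^l(z,v_{K+1})=h(z)-h(v_{K+1})\le q(\xi)+33\sum_{k=0}^K\lambda_k\|v_k-v_{k+1}\|+(K+1)\gamma .$$
Since $\lambda_k=2\lambda_{k+1}$ and $\operatorname{diam}Y\le1$,
$$\sum_{k=0}^K\lambda_k\|v_k-v_{k+1}\|\le\sum_{k<K}\lambda_k(r_k+r_{k+1})+\lambda_K\le3q(\xi)+\lambda_K.$$
It follows that $V(z)\le801\,W\gamma+33\lambda_K$.

*Step 4: counting the rungs.* Let $a\triangleq1/(N\sqrt\gamma)$ and $H\triangleq N\log_2(1+a)$.

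- The quantity $H$ increases with $N$, so $H\ge\log_2(1+\gamma^{-1/2})$. Hence $\kappa+1\le2+\log_2\gamma^{-1/2}\le3H$.
- If $K>\kappa$, then $\lambda_{K-1}>N\gamma$, so $1\le2^{K-\kappa-1}<a$. Hence $K-\kappa\le2\log_2(1+a)$, which also holds when $K=\kappa$.
- Since $\log_2(1+a)\ge\min\{1,a\}$, we have $\lambda_K\le\min\{N\gamma,\sqrt\gamma\}\le\gamma H$.

Thus $W\le2N(K-\kappa)+\kappa+1\le7H$, and $V(z)+\gamma=\mathcal O(\gamma H)=\mathcal O(\varepsilon^*(\omega,0))$. Theorem 4.3 completes the proof. ∎

**5.3. Affine lower levels.** Here we use the classical fact that the primal gap function of a monotone affine map is convex (see [7]).

**PROPOSITION 5.3.** *Let the lower level be affine. On $X=Y^2$, the lifting*
$$T(z,v)\triangleq\big(F(z)+Q^\top(z-v),\ F(v)+Q(z-v)\big),\qquad q(z,v)\triangleq\Phi(z,v)+\gamma$$
*has budget $3\gamma$, and Algorithm 4.1 returns $\tilde z$ with $V(\tilde z)\le7\gamma$.*

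*Proof.* On $Y^2$, the function $\Phi$ is convex in $z$ and concave in $v$, and $T=(\partial_z\Phi,\partial_v(-\Phi))$. Hence
$$t^\top(\xi-\xi')\ge\Phi(z,v')-\Phi(z',v),\qquad\forall t\in T(\xi).$$
In particular $T$ is monotone, and we may take $B=4$.

Taking $\xi'=(z,v')$ in (4.1) and maximizing over $v'$ gives $0\le\Gamma(z)\le q(\xi)$. Taking $\xi'=(x,v)$ with $x\in E_\omega$, and using $\Phi(x,v)\le\gamma$, gives $q(\xi)+\eta g^\top(z-x)\le3\gamma$. Finally, $q(\xi)\le6\gamma$ implies $V(z)\le\Gamma(z)\le6\gamma$. ∎

Combining Theorem 4.3 with the three propositions gives our positive result.

**THEOREM 5.4.** *There is an absolute constant $C$ with the following property. Let Assumptions **A**–**C** hold, let $\omega\in(0,1/2]$ and $\delta\in(0,1]$, and suppose that*
$$\varepsilon\ge C\min\{\varepsilon^*(\omega,0),\ \sqrt\omega/\delta\},$$
*or that the lower level is affine and $\varepsilon\ge C\sqrt\omega$. Then an $(\omega,\varepsilon,\delta)$-equilibrium exists. It can be computed with a number of oracle calls and projections on $Y$ that is polynomial in $N,\Lambda,1/\omega,1/\delta$ and independent of $p$.*

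We have not tried to optimize the degree of this polynomial.

## 6. Nonexistence and complexity lower bounds

We construct games in which $\operatorname{diam}Y$, the bounds on $F$ and $G$, and the Lipschitz constant of $A$ are at most an absolute integer constant $C_0$. Dividing the variables by $C_0$ and the payoffs by $C_0^3$ enforces Assumptions **C** and divides all three tolerances by $C_0^3$. This changes (1.1) by at most an absolute factor, so we may argue before rescaling.

Let $N\ge2$, $\omega\in(0,1]$ and $\delta\in(0,1/4]$, and put $\tau_0\triangleq\max\{\delta,\omega^{1/4}\}$. Fix rational numbers
$$\beta\in[\sqrt\omega/14,\sqrt\omega/7],\qquad\tau\in[\tau_0,2\tau_0].$$
Note that $\beta\le\tau^2$. Let $m$ be the largest perfect square not exceeding $N-1$, so that $m\ge N/4$.

**6.1. A monotone game that encodes an arbitrary function.** Let $Z$ be a nonempty convex compact subset of the unit ball of $\mathbb R^n$. Let $\psi$ be a $C^1$ function with $0\le\psi\le1$ and $\|\nabla\psi\|\le3$ on $Z$. The variables are $u,u'\in Z$ and $s\in[0,m^{-1/2}]^m$, and we write
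$$S\triangleq m^{-1/2}\sum_is_i\in[0,1].$$

Player 1 controls $u$, player 2 controls $(u',s_1)$, and player $i+1$ controls $s_i$ for $i=2,\dots,m$. Any remaining players have strategy set $\{0\}\subset\mathbb R$ and zero payoff. There are no nonsmooth terms, and
$$
\begin{aligned}
\theta^l_1&=\tfrac12\|u-u'\|^2+\tfrac92\beta\|u\|^2,\\
\theta^l_2&=\tfrac12\|u-u'\|^2-\beta\,\psi(u)^2\log(S+\tau),\\
\theta^l_{i+1}&=-\beta\,\psi(u)^2\log(S+\tau)\qquad(i=2,\dots,m).
\end{aligned}
$$
For $S<0$, which is infeasible, we replace the logarithm by its second-order Taylor polynomial at $S=0$.

**LEMMA 6.1.** *This game satisfies Assumptions **A**, with absolute bounds on $\operatorname{diam}Y$, on $F$ and on the Lipschitz constant of $A$. Moreover:*

- **a)** *if $u\in Z$ and $\psi(u)=0$, then $(u,u,0)\in E_\omega$;*
- **b)** *every $z=(u,u',s)\in Y$ with $S\le\delta$ satisfies $V(z)\ge\psi(u)^2\,\varepsilon^*(\omega,\delta)/448$.*

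*Proof.* Each payoff is convex in its own variables, and
$$A(u,u',s)=\Big(u-u'+9\beta u,\ \ u'-u,\ \ -\frac{\beta\psi(u)^2}{\sqrt m\,(S+\tau)}\mathbf 1\Big).$$
The bounds on $A$ and on its Jacobian follow from $\beta\le\min\{1,\tau^2\}$.

For a direction $(d,d',d'')$, put $a_1\triangleq\nabla\psi(u)^\top d$ and $a_2\triangleq\psi(u)\,m^{-1/2}\sum_id''_i/(S+\tau)$. The quadratic form of the Jacobian equals
$$\|d-d'\|^2+9\beta\|d\|^2-2\beta a_1a_2+\beta a_2^2=\|d-d'\|^2+\beta\big(9\|d\|^2-a_1^2\big)+\beta(a_1-a_2)^2\ge0 .$$
Hence $A$ is monotone on $Y$.

**a)** At $(u,u,0)$, all players except the first have zero regret. The first player's payoff is $1$-strongly convex and has gradient $9\beta u$. That player's regret is therefore at most $81\beta^2/2\le\omega$.

**b)** Raising $s_i$ to $m^{-1/2}$ increases $S$ by some $\rho_i\in[0,1/m]$, and $\sum_i\rho_i=1-S\ge1/2$. Since $S+\tau\le2\tau$ and the logarithm is concave, the owner of $s_i$ gains at least
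$$\beta\psi(u)^2\log\Big(1+\frac{\rho_i}{2\tau}\Big)\ge\beta\psi(u)^2\,m\rho_i\log\Big(1+\frac1{2m\tau}\Big).$$
Sum over $i$, and use $N/4\le m\le N$, $\tau\le2\tau_0$ and $\log(1+a/4)\ge\frac14\log(1+a)$. This gives
$$V(z)\ge\psi(u)^2\,\frac{\sqrt\omega}{14}\cdot\frac N8\cdot\frac14\log\Big(1+\frac1{N\tau_0}\Big).\qquad∎$$

Thus every value of $u$ is compatible with small regret, while a small value of $S$ is compatible with it only where $\psi(u)$ is small.

**6.2. The lower bounds.** We use the following result of Feige [10, Proposition 2.1.2]. Consider 3CNF formulas in which every clause contains three distinct variables and every variable occurs in exactly five clauses. For some absolute $c_0>0$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least a fraction $c_0$ of the clauses. We call the latter *far* formulas. By taking disjoint copies, we may assume that the number $n$ of variables is a perfect square.

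A *local query* at $y\in Y$ reveals all payoffs on an arbitrarily small neighborhood of $y$. It is at least as informative as an oracle call.

**THEOREM 6.2.** *There is an absolute constant $c>0$ with the following property. Fix $N\ge2$, rational $\omega,\delta\in(0,c]$, and $\varepsilon\in[\omega,\,c\,\varepsilon^*(\omega,\delta)]$. Among the games with $N$ lower-level players that satisfy Assumptions **A**–**C** with $\Lambda=\mathcal O(N)$, the following hold.*

- **a)** *Some game with $M=2$ has no $(\omega,\varepsilon,\delta)$-equilibrium.*
- **b)** *Computing an $(\omega,\varepsilon,\delta)$-equilibrium is NP-hard, even if $M=1$, the upper-level payoff is linear, the sets $Y_\nu$ are boxes, and the payoffs are given by explicit formulas.*
- **c)** *For every $n$ and every randomized algorithm making at most $k$ local queries, there is a game with $M=1$, a linear upper-level payoff and $p=2n+N-1$ on which the algorithm returns an $(\omega,\varepsilon,\delta)$-equilibrium with probability at most $(k+1)e^{-n/8}$.*

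*Proof.* We use the game of section 6.1. Its payoffs are Lipschitz on $Y$ with absolute constants, as are the upper-level payoffs below, so $\Lambda=\mathcal O(N)$. Let $c_1\triangleq\min\{c_0,3/4\}$, and choose $c$ so that $\varepsilon<c_1^2\varepsilon^*(\omega,\delta)/448$. By Lemma 6.1 b),
$$V(z)\le\varepsilon\ \text{ and }\ S\le\delta\quad\Longrightarrow\quad\psi(u)<c_1.\tag{6.1}$$

**a)** Let $Z$ be the unit disk in $\mathbb R^2$ and $\psi(u)=1-\|u\|^2$. The second upper-level player controls $u_2$ and minimizes $-u_1u_2$. The first controls all other variables and minimizes $S+u_1u_2$. The mapping $G$ is a constant plus a skew-symmetric linear map, so Assumptions **B** hold.

For every unit vector $e$, Lemma 6.1 a) gives $x=(e,e,0)\in E_\omega$, and
$$\Psi^u(z,x)=S+u_1e_2-u_2e_1 .$$
Hence $U_\omega(z)\ge S+\|u\|$. An $(\omega,\varepsilon,\delta)$-equilibrium would satisfy $S\le\delta$ and $\psi(u)\ge1-\delta^2\ge3/4$, contradicting (6.1).

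**b)** Given a formula, let $Z=[0,n^{-1/2}]^n$. Let $\psi(u)$ be the expected fraction of violated clauses when each variable $i$ is set to true independently with probability $\sqrt n\,u_i$. This is a cubic polynomial. There are $5n/3$ clauses, so $|\partial\psi/\partial u_i|\le3/\sqrt n$ and $\|\nabla\psi\|\le3$ on $Z$.

Let the upper-level payoff be $S$. An $(\omega,\varepsilon,\delta)$-equilibrium $z$ exists because $\varepsilon\ge\omega$. If the formula is satisfiable, then $\psi$ has a zero in $Z$, and Lemma 6.1 a) forces $S\le\delta$ at $z$. If the formula is far, then $\psi\ge c_0$ on $Z$, and (6.1) forces $S>\delta$. Thus $z$ distinguishes the two cases.

**c)** Let $Z$ be the unit ball, and let the upper-level payoff be $S$. Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1/2]$, $\chi(1)=0$ and $|\chi'|\le3$. Set $\psi(u)=\chi(e^\top u)$, where $e$ is a uniformly random unit vector. Since $\psi(e)=0$, Lemma 6.1 a) and (6.1) show that every $(\omega,\varepsilon,\delta)$-equilibrium has $e^\top u>1/2$.

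Run the algorithm on the game with $\psi\equiv1$. Its queries and output are at most $k+1$ points, independent of $e$. For a fixed $u$ with $\|u\|\le1$, we have $\mathbb P(e^\top u\ge1/2)\le e^{-n/8}$ [1, Lemma 2.2]. So, except with probability $(k+1)e^{-n/8}$, all these points satisfy $e^\top u<1/2$. On this event the run on the actual game is identical, and its output is not an equilibrium. Averaging over $e$ gives the claim. ∎

The square root is unavoidable even for affine lower levels. The proof is in Appendix A.2.

**THEOREM 6.3.** *There is an absolute constant $c>0$ with the following property. Fix $N\ge2$, rational $\omega,\delta\in(0,c]$, and $\varepsilon\in[\omega,c\sqrt\omega]$. Among the games satisfying Assumptions **A**–**C** with $N$ lower-level players, an affine lower level and box strategy sets:*

- **a)** *some game with $M=2$ has no $(\omega,\varepsilon,\delta)$-equilibrium;*
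- **b)** *computing an $(\omega,\varepsilon,\delta)$-equilibrium is NP-hard, even if $M=1$ and the upper-level payoff is convex and piecewise linear.*

Table 1 combines Theorems 5.4, 6.2 and 6.3, using $a\log2\le\log(1+a)\le a$ for $a\in[0,1]$. In its last row, the two bounds differ by a factor $\mathcal O(\log(1/\omega))$.

| Lower level | Regime | Threshold for $\varepsilon$ | Lifting |
|---|---|---|---|
| affine | any $N$, $\delta$ | $\sqrt\omega$ | section 5.3 |
| general | $\delta\le\omega^{1/4}$, $N\le\omega^{-1/4}$ | $N\sqrt\omega\,\log\big(1+1/(N\omega^{1/4})\big)$ | section 5.2 |
| general | $\delta\le\omega^{1/4}$, $N\ge\omega^{-1/4}$ | $\omega^{1/4}$ | section 5.2 |
| general | $\delta\ge\max\{\omega^{1/4},1/N\}$ | $\sqrt\omega/\delta$ | section 5.1 |
| general | $\omega^{1/4}<\delta<1/N$ | between $\varepsilon^*(\omega,\delta)$ and $\min\{\varepsilon^*(\omega,0),\sqrt\omega/\delta\}$ | sections 5.1, 5.2 |

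TABLE 1. *Thresholds for existence and tractability, up to absolute constants, for $N\ge2$ and $\omega,\delta\le c$.*

## 7. Conclusions

Under Assumptions **A**–**C**, and in the parameter range of Table 1, our findings are as follows.

1. The convex structure of the hierarchical GNEP is lost once the lower-level players are approximately rational. With $\varepsilon=\omega$ small, approximate variational equilibria can fail to exist, and selection is NP-hard already for two players with quadratic payoffs (Theorem 6.3).
2. Enlarging the output tolerance restores both existence and tractability. Outside the range $\omega^{1/4}<\delta<1/N$, both return at the same threshold, which we determine up to absolute constants. No error bound is needed (Theorems 5.4 and 6.2).
3. For $\delta\le\omega^{1/4}$, the threshold grows with the number of lower-level players until it reaches $\omega^{1/4}$. For affine lower levels it does not depend on that number.
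4. When $\delta\ge\max\{\omega^{1/4},1/N\}$, no polynomial method improves the guarantee of plain Tikhonov regularization by more than a constant factor.

The logarithmic gap for $\omega^{1/4}<\delta<1/N$ remains open.

## Appendix A. Additional results

**A.1. Proof of Lemma 4.2.** Add the two variational inequalities defining $\xi_\eta$ and $\xi_{\eta'}$. The monotonicity of $T$ and $G$, together with **C2**, gives
$$\sigma\|\xi_\eta-\xi_{\eta'}\|^2\le|\eta-\eta'|\,\|\xi_\eta-\xi_{\eta'}\|,$$
which is the first claim.

Let $\bar B\triangleq B+\bar\eta$ and $\alpha\triangleq\sigma\rho^2/(4\bar B^2)$. Starting from $\xi^\circ$, iterate
$$\xi^+=P_X\Big(\frac{\xi-\alpha t+\alpha\sigma\xi^\circ}{1+\alpha\sigma}\Big),\qquad t\in T_\eta(\xi).$$
The point $\xi_\eta$ is fixed by this update for a suitable $t^*\in T_\eta(\xi_\eta)$. Nonexpansiveness of the projection and monotonicity give
$$(1+\alpha\sigma)^2\|\xi^+-\xi_\eta\|^2\le\|\xi-\xi_\eta-\alpha(t-t^*)\|^2\le\|\xi-\xi_\eta\|^2+4\alpha^2\bar B^2 .$$
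After $j$ steps, the squared error is therefore at most
$$J(1+\alpha\sigma)^{-2j}+\frac{2\alpha\bar B^2}{\sigma}=J(1+\alpha\sigma)^{-2j}+\frac{\rho^2}2 .$$
This is at most $\rho^2$ after $\mathcal O\big((\alpha\sigma)^{-1}\log(2J/\rho)\big)$ steps. ∎

**A.2. Proof of Theorem 6.3.** Take $\beta$ as in section 6. Player 1 chooses $a\in[0,1]^n$ and player 2 chooses $(a',r)\in[0,1]^{2n}$, with
$$\theta^l_1=\frac{\|a-a'\|^2}{2n}-\frac\beta n\,r^\top a,\qquad\theta^l_2=\frac{\|a-a'\|^2}{2n}+\frac\beta n\,r^\top a .$$
Any remaining players have strategy set $\{0\}$. In the variables $(a,a',r)/\sqrt n$, the diameter and the affine map $A$ have absolute bounds. The map $A$ is monotone, since the terms containing $\beta$ contribute a skew-symmetric matrix.

For $\bar a\in\{0,1\}^n$, consider the profile $(\bar a,\bar a,\mathbf 1-\bar a)$. Player 2 has zero regret there, and player 1 has regret at most $\beta^2/2$. So this profile lies in $E_\omega$. At any profile, player 2 may switch to $r=0$, which gives
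$$V(z)\ge\beta\,r^\top a/n.\tag{A.1}$$

**a)** Let $n=2$. Upper-level player $i$ controls $(a_i,a_i',r_i)$ and minimizes
$$(-1)^{i+1}(2a_1-1)(2a_2-1)+|a_i+r_i-1| .$$
Assumptions **B** hold. Maximizing $\Psi^u(z,\cdot)$ over the four profiles above gives
$$U_\omega(z)\ge\sum_{i=1}^2\big(|2a_i-1|+|a_i+r_i-1|\big).$$
If $U_\omega(z)\le\delta\le1/4$, then $a_i\in[3/8,5/8]$ and $r_i\ge1/8$. By (A.1), $V(z)\ge3\beta/64$, which exceeds $\varepsilon$ when $c$ is small.

**b)** Given a formula as in section 6.2, let $L_j(a)$ be the sum of the values, $a_i$ or $1-a_i$, of the literals of clause $j$. Define
$$\Theta^u_1(z)\triangleq\frac1n\sum_j\max\{0,1-L_j(a)\}+\frac{10}n\sum_i|a_i+r_i-1| .$$
This function is convex, and it has an absolute Lipschitz constant in the scaled variables. Let $z$ be an $(\omega,\varepsilon,\delta)$-equilibrium, which exists because $\varepsilon\ge\omega$.

If the formula is satisfiable, then $\Theta^u_1$ vanishes at a point of $E_\omega$. Hence $\Theta^u_1(z)\le\delta$.

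Suppose instead that the formula is far, and round $a$ to a nearest $\bar a\in\{0,1\}^n$. Then
$$|a_i-\bar a_i|\le2a_i(1-a_i)\le2a_ir_i+2|a_i+r_i-1| .$$
Every variable occurs in five clauses. The number of clauses violated by $\bar a$ is therefore at most
$$\sum_j\max\{0,1-L_j(a)\}+5\sum_i|a_i-\bar a_i|\le n\,\Theta^u_1(z)+10\,r^\top a .$$
By (A.1), $5c_0/3\le\Theta^u_1(z)+10\varepsilon/\beta$. For small $c$ we have $\varepsilon\le c_0\beta/10$ and $\delta\le c_0/2$, so $\Theta^u_1(z)>\delta$. Thus $z$ distinguishes the two cases. ∎
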